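# Optimal Time-Triggered Non-Bayesian Learning in Networks Without a Penalty for Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a directed graph that must identify an unknown state while using each link only about $\log_a t$ times in the first $t$ time-steps. In existing guarantees for this regime, the contribution of an informative agent to the learning rate decays exponentially with its distance from the learner. We remove this decay without adding a transmission to any link. Under our algorithm, every agent almost surely rejects every false hypothesis at rate at least $J/a^{\gamma}$. The numerator $J$ is at least the largest relative entropy in the network, and the guarantee holds under arbitrary unknown correlation among the agents. The exponent $\gamma$ solves a tree-packing problem. It is below $2$ on every strongly-connected graph, at most $1$ on undirected graphs, and below $2/\lambda$ when the edge-connectivity is $\lambda$. When no informative agent is redundant, we prove that $\gamma$ is the best exponent of any time-triggered schedule, on every graph. We also determine, for each fixed schedule, the best rate that calibrated beliefs can guarantee. On the geometric schedule of Mitra, Richards and Sundaram, this rate exceeds their bound by a factor of at least $a$.

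## I. Introduction

Sensors, robots and other networked devices often have to identify a state of the world that none of them can identify alone. In non-Bayesian learning, they do so by combining private signals with messages from their neighbors. When messages are exchanged at every time-step, averaging rules [2]–[4] reject a false hypothesis at a rate no better than a weighted average of the agents' relative entropies $K_v$. The min-rule of [5] attains $\max_v K_v$, and limits on the error probability of decentralized decisions are studied in [7].

Mitra, Richards and Sundaram [1] showed that learning stays exponentially fast when the gaps between exchanges grow geometrically with ratio $a$. Their main theorem guarantees agent $i$ the rate

$$\max_{v}\ \frac{K_v}{a^{\,d(v,i)+1}}, \tag{1}$$

where $d(v,i)$ is the distance from $v$ to $i$. The later event-triggered rule of [6] can suppress further messages, and guarantees $\max_v K_v/a^{2d(v,i)}$ when its monitoring times are geometric. Both bounds are exponentially small in the distance, and neither comes with a converse. Three questions arise. (i) Does the communication budget force the dependence on distance? (ii) If not, which property of the network sets the rate? (iii) How much evidence can be extracted from a given schedule when the correlation among agents is unknown? Our **contributions** answer these questions.

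First, we re-time the transmissions of [1] so that the exponent $d(v,i)+1$ is replaced by a single number $\gamma<2$. We prove a matching converse on every strongly-connected graph. When all agents are informative, we show that $\gamma$ can be computed in polynomial time and is inversely proportional to the edge-connectivity, up to a factor of two.

Second, we give a learning rule that is optimal on every schedule, in the worst case over the correlation. It therefore improves (1) even if the schedule of [1] is left unchanged.

Several ideas come from other areas. Gathering information at a root and then broadcasting it is classical in gossiping [11], [12]. The recent preprint [13] characterizes the digraphs that permit complete one-way gossip with each arc used at most once. Our Lemma 4 treats this question for an arbitrary set of senders. We prove it in full, and claim no priority for its all-to-all case. Our rule consults the best source separately for each binary comparison, a principle that de Oliveira, Ishii and Lin [8] developed for a single decision under unknown correlation. The least favorable experiment behind it is the Blackwell supremum [8], [9]. Writing relative entropy as an integral of Bayes risks is standard [10].

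## II. Model and Problem Formulation

**Network Model:** The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, are joined by the links of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Each agent knows its own label and those of its in- and out-neighbors. A *schedule* specifies, independently of the signals, the time-steps at which each link is used. A message sent on $(j,i)$ at time $t$ may depend on everything $j$ has seen up to time $t-1$, and is available to $i$ at time $t$.

A *timed path* is a directed path whose links are used at strictly increasing times. For $1\le\tau\le t$, let $\mathcal B_i(\tau,t)$ consist of $i$ and all agents that have a timed path to $i$ within $(\tau,t]$. These sets shrink as $\tau$ grows. The only signals that can affect agent $i$ at time $t$ are those observed at some time $\tau\le t$ by a member of $\mathcal B_i(\tau,t)$.

Fix an integer $a\ge2$. The *geometric schedule* of [1] uses every link at the times $t_k=(a^k-1)/(a-1)$, $k\ge1$. The number $N(t)$ of these times in $[1,t]$ satisfies $|N(t)-\log_a t|\le1$.

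**Definition 1 (Sparse schedules).** A schedule is *$a$-sparse* if, for every $t$, it uses each link at most $N(t)$ times up to time $t$.

**Observation Model:** We keep the model of [1]. The true state $\theta^\star$ belongs to a set $\Theta$ of $m\ge2$ hypotheses. At time $t$, agent $i$ observes a signal $s_{i,t}$ from a finite set. The profiles $s_t=(s_{1,t},\dots,s_{n,t})$ are i.i.d. over time. Under hypothesis $\theta$, the signal of agent $i$ has a strictly positive law $l_i(\cdot|\theta)$, known to that agent. The joint law of a profile is unknown, and any joint law with these marginals is called *admissible*.

For $p,q\in\Theta$, write $K_i(p,q)=D(l_i(\cdot|p)\,\|\,l_i(\cdot|q))$. Agent $i$ is a *source* for the pair if $K_i(p,q)>0$. Throughout, $\mathcal U$ is a set containing every agent that is a source for some pair. The choice $\mathcal U=\mathcal V$ is always allowed.

A *rule* specifies the messages, and a belief $\mu_{i,t}$ on $\Theta$ for each agent and time. Its rate of rejection of $\theta\neq\theta^\star$ at agent $i$ is

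$$R_i(\theta)=\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}.$$

Raising beliefs to a power and renormalizing inflates this rate without using any new information. A converse must therefore exclude overconfidence. We use a standard validity requirement from sequential testing [14].

**Definition 2 (Calibrated rules).** A rule is *calibrated* if there is a constant $c_0$ such that $\mathbb P^{\theta}(\mu_{i,t}(\theta)\le\delta)\le c_0\delta$ for all $i,t,\theta$, all $\delta>0$, and all admissible joint laws.

The rule of [1] is calibrated. Its normalizing constants are at most one, so a belief on the truth never falls below the smallest prior or local Bayesian belief on the truth held so far in the network. The reciprocals of these local beliefs are martingales, and Ville's maximal inequality applies.

Our **objective** is to maximize the rates $R_i(\theta)$ over calibrated rules and $a$-sparse schedules. In all converses, rules may be randomized, may use unbounded messages, and may depend on the graph and on all the marginals.

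## III. A Distance-Free Learning Algorithm

The algorithm consists of a rule, which can run on any schedule, and a particular schedule.

### A. The rule

For an ordered pair $(p,q)$ of distinct hypotheses, define the likelihood ratio and the *risk curve* of agent $v$ by

$$L_v(w)=\frac{l_v(w|p)}{l_v(w|q)},\qquad r_v(x)=\sum_w\min\{l_v(w|p),\,x\,l_v(w|q)\},\quad x>0.$$

Up to the factor $1+x$, $r_v(x)$ is the Bayes error of the test that compares $L_v$ with the threshold $x$. Agent $i$ does the following.

- **Creation of records.** At time $\tau$, for each pair $(p,q)$ and threshold $x$, it creates the record $\big(r_i(x),\ i,\ \mathbf 1\{L_i(s_{i,\tau})>x\}\big)$.

- **Merging of records.** It sends its records whenever an outgoing link is scheduled. For each $(p,q,\tau,x)$, it keeps the lexicographically smallest record it has seen. Let $h_{i,t}(\tau,x)$ be the third entry, or *vote*, of that record at time $t$.

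- **Update of the beliefs.** It computes

$$\Lambda_{i,t}(p,q)=\sum_{\tau=1}^t\int_0^\infty\big(h_{i,t}(\tau,x)-\mathbf 1\{x<1\}\big)\frac{dx}{x}, \tag{2}$$

$$\tilde\mu_{i,t}(q)=\min\Big\{1,\ \min_{p\ne q}\,(t+1)^2e^{-\Lambda_{i,t}(p,q)}\Big\},\qquad \mu_{i,t}(q)=\frac{\tilde\mu_{i,t}(q)}{\sum_{\theta}\tilde\mu_{i,t}(\theta)}. \tag{3}$$

For an isolated agent, (2) is its log-likelihood ratio. In a network, the minimum is taken over risks, one threshold at a time. The performance of the rule is described by

$$r_{\mathcal B}=\min_{v\in\mathcal B}r_v,\qquad J_{\mathcal B}(p,q)=\int_0^\infty\big(\min\{1,x\}-r_{\mathcal B}(x)\big)\frac{dx}{x}, \tag{4}$$

defined for nonempty $\mathcal B\subseteq\mathcal V$. We write $J=J_{\mathcal V}$. The quantity $J_{\mathcal B}$ increases with $\mathcal B$, and Lemma 1 shows that $J_{\{v\}}=K_v$. Thus $J\ge\max_vK_v$, with equality only if one risk curve lies below all the others.

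### B. The schedule

A *double tree* $T$ consists of two directed trees in $\mathcal G$ with a common root. Its in-tree contains $\mathcal U$ and points towards the root. Its out-tree spans $\mathcal V$ and points away from the root. Let $c_T(e)\in\{0,1,2\}$ count how many of the two trees contain the link $e$, and define

$$\gamma=\gamma(\mathcal G,\mathcal U)=\min_{\pi}\ \max_{e\in\mathcal E}\ \sum_T\pi(T)\,c_T(e)>0, \tag{5}$$

where $\pi$ ranges over probability distributions on double trees. This linear program has a rational solution. Hence there is a list $T_1,\dots,T_M$ with $\sum_jc_{T_j}(e)\le\gamma M$ for every $e$. Extend the list periodically. The *burst schedule* has two phases.

- **Discovery.** At times $t_1,\dots,t_{n-1}$, the agents flood their in-neighbor lists and their membership in $\mathcal U$. By strong connectivity, an agent knows the whole graph once it holds the list of every label it has seen. This happens within $n-1$ rounds, so all agents know when to stop and can compute the same double trees.

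- **Bursts.** Let $b_k=\lceil a^{\gamma k+\beta}\rceil$, where $\beta\ge n+\gamma M$ is large enough that $b_{k+1}-b_k\ge2n$ for all $k\ge1$. Burst $k$ starts at time $b_k+1$ and uses one link per time-step. It traverses the in-tree of $T_k$ from the leaves to the root, and then the out-tree from the root to the leaves. It lasts at most $2n-2$ steps.

Two comments on message size are useful. On any schedule, votes are step functions of $x$, and records created between consecutive active time-steps are merged identically, so only sums of votes need to be sent. On the burst schedule, $m(m-1)$ real numbers per message suffice after discovery (Remark 1).

## IV. Main Result and Discussion

The results of this section are proved in Section V.

**Theorem 1.** *Assume that (i) every pair of distinct hypotheses has a source, and (ii) $\mathcal G$ is strongly-connected. Then the rule (2)–(3) on the burst schedule has the following properties under every admissible joint law.*

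- ***(Sparsity)*** *The schedule is $a$-sparse.*
- ***(Consistency and Calibration)*** *For each agent $i$, $\mu_{i,t}(\theta^\star)\to1$ a.s., and $\mathbb P^{\theta^\star}(\mu_{i,t}(\theta^\star)\le\delta\text{ for some }t)\le m^2\delta$ for all $\delta>0$.*
- ***(Distance-Free Rate)*** *For each agent $i$ and each $\theta\ne\theta^\star$, almost surely*

$$R_i(\theta)\ \ge\ K_i(\theta^\star,\theta)+\frac{J(\theta^\star,\theta)-K_i(\theta^\star,\theta)}{a^{\gamma}}\ \ge\ \max_{v}\frac{K_v(\theta^\star,\theta)}{a^{\gamma}}. \tag{6}$$

***(Optimality)*** *Suppose also that each member of $\mathcal U$ is the only source for some pair. Then, for every $a$-sparse schedule, there are an agent $i$ and a pair $\theta^\star\neq\theta$ with $K_i(\theta^\star,\theta)=0$ for which the following holds. If the agents' signals are independent, every calibrated rule has $R_i(\theta)\le J(\theta^\star,\theta)/a^\gamma$ a.s.*

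The second result applies when the schedule is prescribed.

**Theorem 2.** *Fix any schedule, an agent $i$ and a pair $\theta^\star\ne\theta$, and let*

$$\rho_i=\liminf_{t\to\infty}\frac1t\sum_{\tau=1}^tJ_{\mathcal B_i(\tau,t)}(\theta^\star,\theta). \tag{7}$$

*The rule (2)–(3) is calibrated, and has $R_i(\theta)\ge\rho_i$ a.s. under every admissible joint law. Conversely, there is an admissible joint law under which every calibrated rule has $R_i(\theta)\le\rho_i$ a.s.*

**Corollary 1.** *Let $\mathcal G$ be strongly-connected, and let $\mathcal V_{i,d}=\{v:d(v,i)\le d\}$. On the geometric schedule,*

$$\rho_i=\sum_{d\ge0}\big(a^{-d}-a^{-d-1}\big)J_{\mathcal V_{i,d}}(\theta^\star,\theta)\ \ge\ \max_v\frac{K_v(\theta^\star,\theta)}{a^{\,d(v,i)}}. \tag{8}$$

*If every link is used at every time-step, then $\rho_i=J(\theta^\star,\theta)$.*

**Implications of Theorem 1:** Proposition 1 below gives $\gamma<2$. Hence (6) strictly exceeds (1) for every agent, graph and observation model, and is never below the bound of [6]. On an undirected path with one source at an end, the guarantee at the other end rises from $K_v/a^{n}$ to $K_v/a$. On the complete graph, $\gamma\le2/n$, so the loss due to sparse communication vanishes as the network grows.

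**Implications of Theorem 2:** With the schedule of [1] unchanged, (8) is at least $a$ times (1), and no calibrated rule can guarantee more. Sources at different distances contribute together: nearby agents supply recent evidence, and remote agents supply older evidence. With communication at every step, the rate $\max_vK_v$ of [5] is optimal exactly when one risk curve lies below all the others.

**Trade-Off between Communication and Rate:** Definition 1 counts transmissions on each link. The burst schedule spreads these over more distinct time-steps than the geometric schedule does. Section VII shows that the distance penalty also disappears if one counts the time-steps at which each agent transmits. It is unavoidable if one counts the time-steps at which anyone in the network transmits.

## V. Proof of the Main Result

Lemmas 1–3 concern the rule, and Lemmas 4–5 concern the schedule.

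Fix $(p,q)$ and a nonempty set $\mathcal B$. Let $v(x)$ be the agent with the smallest label among the minimizers of $r_v(x)$ over $\mathcal B$. For a profile $s$, put

$$h(x)=\mathbf 1\{L_{v(x)}(s_{v(x)})>x\},\qquad F_{\mathcal B}(s)=\int_0^\infty\big(h(x)-\mathbf 1\{x<1\}\big)\frac{dx}x.$$

The integrand vanishes outside a fixed compact subinterval of $(0,\infty)$, so $F_{\mathcal B}$ is bounded. Records travel along timed paths, and therefore

$$\Lambda_{i,t}(p,q)=\sum_{\tau=1}^tF_{\mathcal B_i(\tau,t)}(s_\tau). \tag{9}$$

**Lemma 1.** *The following hold for all admissible joint laws.*

*(a) $J_{\{v\}}=K_v$. More generally, $r_{\mathcal B}$ is the risk curve of a pair $(P_{\mathcal B},Q_{\mathcal B})$ of positive distributions on a finite set, and $D(P_{\mathcal B}\|Q_{\mathcal B})=J_{\mathcal B}$.*

*(b) $\mathbb E^p[F_{\mathcal B}]=J_{\mathcal B}$.*

*(c) For $v\in\mathcal B$ and $\alpha\in(0,1]$, $\ \mathbb E^q[e^{\alpha F_{\mathcal B}}]\le\sum_wl_v(w|p)^\alpha\, l_v(w|q)^{1-\alpha}\le1$.*

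*Proof.* Take any positive pair $(P,Q)$ on a finite set, with ratio $L=P/Q$ and risk curve $r$. For $X\ge\max L$, termwise integration gives $\int_0^Xr(x)\,dx/x=1+\log X-D(P\|Q)$. Since $\int_0^X\min\{1,x\}\,dx/x=1+\log X$, the integral in (4), formed with $r$, equals $D(P\|Q)$. Termwise differentiation gives, for all but finitely many $x$,

$$Q(L>x)=r'(x),\qquad P(L>x)=1-r(x)+xr'(x). \tag{10}$$

The function $r_{\mathcal B}$ is concave and piecewise linear. It equals $x$ near zero and $1$ for large $x$. If its slope drops by $\kappa_j$ at $x_j$, then $r_{\mathcal B}(x)=\sum_j\kappa_j\min\{x_j,x\}$ and $\sum_j\kappa_j=\sum_j\kappa_jx_j=1$. Setting $Q_{\mathcal B}(j)=\kappa_j$ and $P_{\mathcal B}(j)=\kappa_jx_j$ proves (a).

Outside a finite set of thresholds, $v(x)$ is locally constant, so the curve of agent $v(x)$ and $r_{\mathcal B}$ have the same value and slope at $x$. Let $L_{\mathcal B}=P_{\mathcal B}/Q_{\mathcal B}$. By (10),

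$$\mathbb E^p[h(x)]=P_{\mathcal B}(L_{\mathcal B}>x),\qquad \mathbb E^q[h(x)]=r_{\mathcal B}'(x).$$

These expectations involve only marginals. Integrating the first identity shows that $\mathbb E^p[F_{\mathcal B}]$ is the mean of $\log L_{\mathcal B}$ under $P_{\mathcal B}$. This proves (b).

For (c), let $y=e^{F_{\mathcal B}(s)}$, so that $\int(h(x)-\mathbf 1\{x<y\})\,dx/x=0$. For every $x$ we have $(h(x)-\mathbf 1\{x<y\})(x^\alpha-y^\alpha)\ge0$. Integrating against $\alpha\,dx/x$ yields $y^\alpha\le\int h(x)\,\alpha x^{\alpha-1}dx$. Consequently,

$$\mathbb E^q[e^{\alpha F_{\mathcal B}}]\le\int_0^\infty r_{\mathcal B}'(x)\,\alpha x^{\alpha-1}dx\le\int_0^\infty r_v'(x)\,\alpha x^{\alpha-1}dx=\mathbb E^q[L_v^\alpha]\le1.$$

For the middle inequality, note that $r_v-r_{\mathcal B}$ is nonnegative and compactly supported in $(0,\infty)$. Integration by parts shows that the difference of the two integrals is $\alpha(1-\alpha)\int(r_v-r_{\mathcal B})x^{\alpha-2}dx\ge0$. The last inequality is Jensen's. ∎

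**Lemma 2.** *On any schedule, the rule (2)–(3) satisfies the calibration bound of Theorem 1, and $R_i(\theta)\ge\rho_i$ a.s.*

*Proof.* The terms of (9) are independent, so Lemma 1(c) gives $\mathbb E^{\theta^\star}[e^{\Lambda_{i,t}(p,\theta^\star)}]\le1$ for each $p\ne\theta^\star$. We may assume $\delta<1/m$. Since $\mu_{i,t}\ge\tilde\mu_{i,t}/m$, the event $\mu_{i,t}(\theta^\star)\le\delta$ forces $e^{\Lambda_{i,t}(p,\theta^\star)}\ge(t+1)^2/(m\delta)$ for some $p$. By Markov's inequality, this has probability at most $m^2\delta/(t+1)^2$. Summing over $t\ge1$ proves the calibration bound.

In the same way, $\mathbb P^{\theta^\star}(\tilde\mu_{i,t}(\theta^\star)<1)\le m/(t+1)^2$. By the Borel–Cantelli lemma, almost surely $\tilde\mu_{i,t}(\theta^\star)=1$ for all large $t$, and then $\mu_{i,t}(\theta)\le(t+1)^2e^{-\Lambda_{i,t}(\theta^\star,\theta)}$. Lemma 1(b), Hoeffding's inequality and Borel–Cantelli give

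$$\Lambda_{i,t}(\theta^\star,\theta)=\sum_{\tau\le t}J_{\mathcal B_i(\tau,t)}(\theta^\star,\theta)+o(t)\quad\text{a.s.}$$

The rate follows. ∎

**Lemma 3.** *Fix a calibrated rule, admissible joint laws for $\theta^\star$ and $\theta$, and an infinite set $\mathbb T$ of times. Suppose that for each $t\in\mathbb T$, the belief $\mu_{i,t}$ is obtained from variables $Z_{t,1},\dots,Z_{t,t}$ by a random map that is the same under both hypotheses. Suppose these variables are independent under each hypothesis, with uniformly bounded log-likelihood ratios. Let $D_t$ be the sum of their relative entropies of $\theta^\star$ with respect to $\theta$. Then $R_i(\theta)\le\liminf_{t\in\mathbb T}D_t/t$ a.s. under $\theta^\star$.*

*Proof.* Let $W_t$ be the total log-likelihood ratio of the variables, and fix $\epsilon>0$. A change of measure on the event $\{W_t\le D_t+\epsilon t\}$, followed by calibration, gives

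$$\mathbb P^{\theta^\star}\big(\mu_{i,t}(\theta)\le e^{-D_t-2\epsilon t}\big)\le\mathbb P^{\theta^\star}(W_t>D_t+\epsilon t)+c_0e^{-\epsilon t}.$$

The right side is summable by Hoeffding's inequality. Apply Borel–Cantelli and let $\epsilon\downarrow0$ along a sequence. ∎

A general schedule need not route information through a common root. The next lemma shows that it can never use fewer transmissions, link by link, than some scheme that does.

**Lemma 4.** *Let $e_1,\dots,e_H$ be a list of links, with repetitions allowed. Suppose each member of $\mathcal U\neq\emptyset$ has a path with increasing indices to every other agent. Then there is a double tree $T$ such that each link $e$ occurs at least $c_T(e)$ times in the list.*

*Proof.* Let $\mathcal D_k$ be the directed multigraph on $\mathcal V$ with arcs $e_{k+1},\dots,e_H$. We construct nonempty sets $\mathcal V=Y_{-1}\supseteq Y_0\supseteq\dots\supseteq Y_H$ such that, for $k\ge0$:

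(A) no arc of $\mathcal D_k$ enters $Y_k$ from outside;

(B) in $\mathcal D_k$, each member of $Y_k$ reaches each member of $Y_{k-1}$.

Let $Y_0\supseteq\mathcal U$ be the set of agents that reach everyone in $\mathcal D_0$. It satisfies (A) and (B). Now suppose $Y_{k-1}$ has been constructed, where $k\geq1$. By (B), its members reach one another in $\mathcal D_{k-1}$, and by (A) the connecting paths stay inside $Y_{k-1}$. Let $w$ be the head of $e_k$.

If $w\notin Y_{k-1}$, these paths avoid $e_k$, and we set $Y_k=Y_{k-1}$.

If $w\in Y_{k-1}$, let $Y_k$ be the set of agents that reach $w$ in $\mathcal D_k$, including $w$. This set satisfies (A), and it lies in $Y_{k-1}$ by (A) for $k-1$. A simple path starting at $w$ never uses $e_k$, so $w$ reaches all of $Y_{k-1}$ in $\mathcal D_k$. This gives (B).

Since $\mathcal D_H$ has no arcs, (B) forces $Y_H$ to be a single agent $o$. Let

$$I=\{k:\text{the head of }e_k\text{ lies in }Y_k\}.$$

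Suppose $e_k$ lies on a path to $o$ with increasing indices. The rest of that path lies in $\mathcal D_k$ and ends in $Y_k$, so $k\in I$ by (A). Hence the arcs indexed by $I$ contain an in-tree with root $o$ that includes $\mathcal U$.

Next, take $u\in Y_{k-1}\setminus Y_k$, where $0\le k\le H$. By (B), $\mathcal D_k$ has a path from $Y_k$ to $u$, and we may assume that only its first vertex lies in $Y_k$. Each arc $e_j$ on it has $j>k$ and has its head outside $Y_k\supseteq Y_j$. Thus $j\notin I$. By downward induction on $k$, the agent $o$ reaches all of $\mathcal V$ through arcs with indices outside $I$. These arcs contain a spanning out-tree with root $o$. The two trees use disjoint sets of indices, which proves the lemma. ∎

Let $\sigma_{v,i}(t)=|\{\tau\le t:v\in\mathcal B_i(\tau,t)\}|$ count the signals of $v$ that can affect $i$ at time $t$.

**Lemma 5.** *For every $a$-sparse schedule there are $v\in\mathcal U$ and $i\ne v$ with $\liminf_t\sigma_{v,i}(t)/t\le a^{-\gamma}$.*

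*Proof.* Otherwise, there is $g\in(0,\gamma)$ such that all these finitely many lower limits exceed $a^{-g}$. Put $u_k=\lceil a^{gk}\rceil$. Since $u_k/u_{k+1}\to a^{-g}$, there is $k_0$ such that $\sigma_{v,i}(u_{k+1})\ge u_k$ for all $k\ge k_0$, $v\in\mathcal U$ and $i\neq v$. The sets $\mathcal B_i(\tau,t)$ are nested, so each window $(u_k,u_{k+1}]$ with $k\ge k_0$ contains a timed path from every $v\in\mathcal U$ to every other agent.

List the transmissions of each window in order of time, breaking ties arbitrarily. Lemma 4 provides one double tree per window. Apply (5) to the uniform distribution on the double trees of the first $\ell$ windows. It follows that some link is used at least $\gamma\ell$ times by time $u_{k_0+\ell}$. Sparsity allows at most $g\ell+O(1)$ uses, which is a contradiction for large $\ell$. ∎

We now assemble the proofs. We use Blackwell's theorem for two hypotheses [15] in the following form. If the risk curve of a finite pair $(P,Q)$ is pointwise at most that of $(P',Q')$, then a single stochastic matrix maps $P$ to $P'$ and $Q$ to $Q'$.

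*Proof of Theorem 2.* The first claim is Lemma 2. For the converse, take $(p,q)=(\theta^\star,\theta)$. For each $t$, the nested sets $\mathcal B_i(\tau,t)$ are initial segments of some ordering of $\mathcal V$. There are finitely many orderings. Hence one ordering $v_1,\dots,v_n$ serves for an infinite set $\mathbb T$ of times along which the average in (7) tends to $\rho_i$. Let $A_j=\{v_1,\dots,v_j\}$.

Generate a profile as follows. Draw $Z^{(n)}$ from $P_{A_n}$ under $\theta^\star$, and from $Q_{A_n}$ under $\theta$. For $j=n,\dots,1$, generate $s_{v_j}$ and, if $j>1$, also $Z^{(j-1)}$ from $Z^{(j)}$, using fresh randomness. We have $r_{A_j}\le r_{v_j}$ and $r_{A_j}\le r_{A_{j-1}}$. So Blackwell's theorem supplies matrices, independent of the hypothesis, that give $s_{v_j}$ its prescribed marginals and give $Z^{(j-1)}$ the laws $(P_{A_{j-1}},Q_{A_{j-1}})$.

The resulting joint laws are admissible, and the signals of $A_j$ are a hypothesis-independent random function of $Z^{(j)}$. Repeat the construction independently at every time. For $t\in\mathbb T$, let $Z_{t,\tau}$ be the time-$\tau$ copy of $Z^{(j)}$, where $A_j=\mathcal B_i(\tau,t)$. By Lemma 1(a), $D_t$ is the sum in (7). Lemma 3 completes the proof. ∎

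*Proof of Corollary 1.* Write $J_d=J_{\mathcal V_{i,d}}$. Let $t\in[t_k,t_{k+1})$ with $k\ge n$. An agent at distance $d\ge1$ belongs to $\mathcal B_i(\tau,t)$ exactly when $\tau<t_{k-d+1}$. The average in (7) therefore equals

$$J_0+\sum_{d=1}^{n-1}\frac{t_{k-d+1}-1}{t}\,(J_d-J_{d-1}).$$

It is smallest at $t=t_{k+1}-1$, where the coefficients tend to $a^{-d}$. Summation by parts gives the equality in (8). Keeping only the terms of (8) with $d\ge d(v,i)$, for which $J_d\ge K_v$, gives the inequality. If all links are used at every step, then $\mathcal B_i(\tau,t)=\mathcal V$ for $\tau\le t-n$, so $\rho_i=J$. ∎

*Proof of Theorem 1.* Up to time $b_1\geq t_{n-1}$, the burst schedule is contained in the geometric schedule. If exactly $k\ge1$ bursts have begun by time $t$, then each link has been used at most

$$n-1+\gamma M\lceil k/M\rceil\ \le\ \gamma k+\beta-1\ \le\ \log_at-1\ \le\ N(t)$$

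times. This proves sparsity.

Let $k$ be the last burst completed by time $t$. Then $\mathcal U\subseteq\mathcal B_i(\tau,t)$ for all $\tau\le b_k$. Agents outside $\mathcal U$ have the largest possible risk curve, namely $\min\{1,x\}$, so $J_{\mathcal U}=J$. Since $i\in\mathcal B_i(\tau,t)$ for every $\tau$,

$$\sum_{\tau\le t}J_{\mathcal B_i(\tau,t)}\ \ge\ tK_i+b_k(J-K_i).$$

Moreover, $t\le b_{k+1}+2n$, so $\liminf_t b_k/t\ge a^{-\gamma}$. Lemma 2 now gives calibration and (6). By (i), the bound in (6) is positive for every false hypothesis, which gives consistency.

For optimality, take $v$ and $i$ from Lemma 5, and a pair $(\theta^\star,\theta)$ whose only source is $v$. Then $K_i=0$ and $J=K_v$. Let the agents' signals be independent under both hypotheses, and let $Z_{t,\tau}$ be the time-$\tau$ signals of the agents in $\mathcal B_i(\tau,t)$. Then $D_t=\sigma_{v,i}(t)K_v$, and Lemma 3 yields $R_i(\theta)\le J/a^\gamma$ a.s. ∎

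**Remark 1.** Grouping the thresholds according to $v(x)$ writes $F_{\mathcal U}$ as a sum of terms, each depending on one agent's signal. If the likelihood tables are flooded during discovery, each agent can accumulate its own term. Burst $k$ then adds the totals at time $b_k$ along the in-tree and broadcasts the result, using one real number per ordered pair. Agent $i$ adds its own log-likelihood ratios for times after $b_k$. This replaces each set in (9) by $\mathcal U$ or $\{i\}$, and the proofs of Lemma 2 and (6) apply unchanged. If the agents are known to be independent, summing their log-likelihood ratios instead gives (6) with $\sum_vK_v$ in place of $J$.

## VI. Numerical Example

We evaluate the guarantees on the example of [1]. The network is the undirected tree with edges 1–2, 2–3, 3–4, 4–5, 4–6 and 6–7, and $a=3$. Signals are fair coins under the true state. Under the false state, agents 1, 5 and 7 see heads with probabilities $0.9$, $0.7$ and $0.85$, and the other coins remain fair. Thus $K_1\approx0.511$, $K_5\approx0.087$ and $K_7\approx0.337$. The risk curves are ordered, so $J_{\mathcal B}=\max_{v\in\mathcal B}K_v$. Also $\gamma=1$.

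| Agent | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Bound (1), from [1] | 0.170 | 0.057 | 0.019 | 0.012 | 0.029 | 0.037 | 0.112 |
| Same schedule, (8) | 0.511 | 0.170 | 0.057 | 0.063 | 0.099 | 0.114 | 0.337 |
| Burst schedule, (6) | 0.511 | 0.170 | 0.170 | 0.170 | 0.228 | 0.170 | 0.395 |

The guarantee for the slowest agent improves by a factor of more than 13.

Crossing risk curves give a further gain. Suppose two agents see heads with probabilities $(0.5,0.9)$ under the true state and $(0.9,0.5)$ under the false state. Then (4) gives $J=0.4\log5\approx0.644$, whereas $\max_vK_v\approx0.511$.

## VII. The Impact of Network Structure on the Optimal Rates

We now evaluate the exponent. Write $\gamma(\mathcal G)=\gamma(\mathcal G,\mathcal V)$. A spanning in-tree contains every set $\mathcal U$, so $\gamma(\mathcal G,\mathcal U)\le\gamma(\mathcal G)$. Let $\mathrm{in}(X)$ and $\mathrm{out}(X)$ be the sets of links entering and leaving $X$. The edge-connectivity $\lambda$ is the minimum of $|\mathrm{in}(X)|$ over nonempty $X\subsetneq\mathcal V$.

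**Proposition 1.** *Let $\mathcal G$ be strongly-connected.*

*(a) $\gamma(\mathcal G)$ is the minimum of $\max_e(y_e+z_e)$ over probability vectors $\nu$ on $\mathcal V$ and nonnegative link weights $y,z$ such that, for all nonempty $X\subseteq\mathcal V$,*

$$\nu(X)+y(\mathrm{out}(X))\ge1,\qquad\nu(X)+z(\mathrm{in}(X))\ge1.$$

*In particular, it can be computed in polynomial time.*

*(b) $\max\{1/\lambda,\ (2n-2)/|\mathcal E|\}\le\gamma(\mathcal G)\le(2-2/n)/\lambda$.*

*(c) Suppose $\mathcal G$ is undirected, with each edge providing a link in both directions. Then*

$$\gamma(\mathcal G)=\max_{\mathcal P}\frac{|\mathcal P|-1}{e(\mathcal P)}\le1,$$

*where $\mathcal P$ ranges over partitions of $\mathcal V$ into at least two parts, and $e(\mathcal P)$ counts the edges between different parts.*

*Proof.* (a) Given a random double tree, let $\nu$ be the law of its root. Let $y_e$ and $z_e$ be the probabilities that $e$ lies in its in-tree and its out-tree. This point is feasible and has the same objective value.

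Conversely, take a rational optimal point with common denominator $M$. Form a multigraph with $Mz_e$ copies of each link $e$, and add a new vertex with $M\nu_v$ arcs to each $v$. Edmonds' theorem [16] states that $M$ arc-disjoint spanning out-trees with a given root exist if at least $M$ arcs enter every nonempty set avoiding that root. It applies with the new vertex as root. That vertex has exactly $M$ outgoing arcs, so each tree uses exactly one. Deleting it leaves $M$ spanning out-trees of $\mathcal G$, of which $M\nu_v$ are rooted at $v$, and which use $e$ at most $Mz_e$ times.

The reversed graph gives in-trees from $y$ in the same way. Pairing trees with equal roots gives $M$ double trees whose average load on $e$ is at most $y_e+z_e$. Finally, the constraints can be checked by minimum-cut computations from the added vertex, so the ellipsoid method solves the program in polynomial time.

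(b) A double tree with $\mathcal U=\mathcal V$ is strongly connected, so it crosses a cut of $\lambda$ links. Its total load is $2n-2$. These facts give the lower bounds. For the upper bound, take $\nu$ uniform and $y_e=z_e=(1-1/n)/\lambda$ in (a).

(c) Each of the two trees uses at least $|\mathcal P|-1$ of the $2e(\mathcal P)$ links between parts. This gives the lower bound. Write the maximum as a ratio $j/k$ of positive integers, and replace each edge by $j$ parallel copies. Every partition is now crossed by at least $k(|\mathcal P|-1)$ edges. By the Tutte–Nash-Williams theorem [17], this condition guarantees $k$ edge-disjoint spanning trees. Each of them, used in both directions, is a double tree, and their average load on any link is at most $j/k$. Connectivity gives $e(\mathcal P)\ge|\mathcal P|-1$. ∎

The bounds in (b) coincide when $|\mathcal E|=n\lambda$. Thus $\gamma(\mathcal G)$ equals $2-2/n$ on the directed cycle, $1-1/n$ on the undirected cycle, $(2-2/n)/\log_2n$ on the hypercube, and $2/n$ on the complete graph.

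In a wireless network, one transmission can reach all out-neighbors, and it is natural to charge agents instead of links. Call a vertex of an out-tree a *relay* if it is neither the root nor a leaf.

**Proposition 2.** *Let $\mathcal U=\mathcal V$. Strengthen Definition 1 by requiring each agent to transmit in at most $N(t)$ of the first $t$ time-steps. Then Theorem 1, including optimality, holds for a modified burst schedule with $\gamma$ replaced by*

$$\gamma_{\rm b}=1+\min_\pi\max_v\ \pi(v\text{ is a relay})\ \le\ 2-\frac1n,$$

*where $\pi$ ranges over distributions on spanning out-trees.*

*Proof.* Pair an out-tree with any spanning in-tree having the same root. In a burst, each non-root agent transmits once along the in-tree. The root and the relays then each transmit once, to all their children simultaneously. The load is $2$ on relays and $1$ on all other agents. The construction and analysis of the burst schedule apply with these loads. A uniformly chosen root gives $\gamma_{\rm b}\le2-1/n$.

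For the converse, consider a window in the proof of Lemma 5. Every agent transmits in it. Among the agents that transmit exactly once, let $o$ be one that does so last. If there are none, choose any $o$. The intermediate agents on a timed path from $o$ transmit strictly after $o$ does, so each of them transmits at least twice. Hence there is a spanning out-tree rooted at $o$ whose relays all transmit at least twice. The averaging step of Lemma 5 and the proof of optimality now apply. ∎

Suppose instead that the whole network may be active in only $N(t)$ of the first $t$ time-steps, again with $\mathcal U=\mathcal V$. Each window in Lemma 5 then needs at least $\bar d$ active steps, where $\bar d$ is the diameter. The same argument gives the converse with exponent $\bar d$, and (8) attains it.

Our last result shows that $\gamma$ also governs error probabilities, for which calibration plays no role. Let

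$$C_v(p,q)=-\min_{\alpha\in[0,1]}\log\sum_wl_v(w|p)^\alpha l_v(w|q)^{1-\alpha},\qquad C=\min_{p\ne q}\max_vC_v(p,q).$$

For decisions $\hat\theta_{i,t}$, define $E_i=\liminf_t-\frac1t\log\max_\theta\mathbb P^\theta(\hat\theta_{i,t}\ne\theta)$.

**Proposition 3.** *Assume (i) and (ii). Under our algorithm, choosing a hypothesis of largest belief gives $E_i\ge C/a^\gamma$ for every agent. For each $\mathcal G$ and nonempty $\mathcal U$, there is an observation model in which every decision rule on every $a$-sparse schedule has $\min_iE_i\le C/a^\gamma$.*

*Proof.* Exchanging $p$ and $q$ replaces $r_v(x)$ by $x\,r_v(1/x)$. The substitution $x\mapsto1/x$ then shows that $\Lambda_{i,t}(q,p)=-\Lambda_{i,t}(p,q)$. By (3), an error therefore requires $\Lambda_{i,t}(\theta,\theta^\star)\ge-2\log(t+1)$ for some $\theta\ne\theta^\star$. Let $k$ be the last completed burst. By (9), Lemma 1(c) and Markov's inequality, for each $\theta$ this event has probability at most $(t+1)^2\exp(-b_k\max_vC_v(\theta,\theta^\star))$. This proves the first claim.

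For the second claim, let $\Theta=\{0\}\cup\mathcal U$, and fix distinct positive distributions $P$ and $Q$. The agents observe independent signals. Agent $v$ draws from $Q$ under hypothesis $v$, and from $P$ otherwise. Then $C$ is the Chernoff information of $(P,Q)$. Take $v$ and $i$ from Lemma 5. At time $t$, agent $i$ has access to at most $\sigma_{v,i}(t)$ samples that distinguish hypothesis $0$ from hypothesis $v$. By Chernoff's theorem [18], every test based on $\sigma$ such samples errs with probability at least $e^{-C\sigma-o(\sigma)}$ under one of the two hypotheses. Hence $E_i\le C/a^\gamma$. ∎

## VIII. Conclusion

Under the per-link budget of [1], learning rates need not decay with distance. Every agent can attain the rate $J/a^\gamma$, where $\gamma<2$ is determined by a packing of double trees. When no informative agent is redundant, this exponent is optimal on every strongly-connected graph. For a prescribed schedule, we found the best rate that calibrated rules can guarantee under unknown correlation.

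The guarantees are asymptotic, and we have not optimized the delay before the first burst. The converses concern time-triggered communication, and do not cover event-triggered schemes in which silence carries information. When several sources can substitute for one another, schedules tailored to the likelihoods may improve on (6). Theorem 2 reduces their design to maximizing (7), which we leave open.
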